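# Steering Regularized FOCUSS to a Prescribed Subset of a Large Gaussian Dictionary, and What It Costs

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how much can be gained by varying the regularization parameter of the regularized FOCUSS algorithm between iterations. We take $p<1$, equal initial weights, an $m\times n$ Gaussian dictionary with $m^4\le n\le\exp(m^{1/15})$, and noisy data in which no generating column dominates. With probability tending to one, every subset of fewer than $m$ columns that captures at least a fraction $m^3/n$ of the energy of the data is selected by some parameter sequence. In particular, for every $r<m$ some sequence selects the best subset of size $r$.**

**We then prove a lower bound that holds for all parameter sequences in the same model. For fixed $\delta\in(0,1/2)$, the coefficient of a column having a typical correlation with the data is bounded by a doubly exponentially decreasing quantity for $n^{1-\delta}/m$ iterations. The column can be selected only if some parameter is doubly exponentially small in this number.**

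***Index Terms*—FOCUSS, lower bounds, random dictionaries, regularization, sparsity, subset selection.**

## I. Introduction

Subset selection is the task of representing a vector $b$ with a few columns of an $m\times n$ dictionary $A$. Rao, Engan, Cotter, Palmer, and Kreutz-Delgado [1] derived a regularized form of the FOCUSS algorithm [2] for noisy data, and proposed letting its parameter $\lambda$ depend on the iteration. Their *sparsity criterion* [1, Sec. V-B] calls for a sequence $\lambda_k$ whose limit has $r$ nonzero entries and fits the data as well as possible. They had no reliable procedure for finding one. It is also unclear how good that fit can be, since there are $\binom nr$ subsets and the user controls only one scalar per iteration.

Later work has not, to our knowledge, addressed this question. Convergence of FOCUSS is analyzed in [3]. Global recovery guarantees for reweighted least squares [4], [5] use smoothed weights, $p=1$, and the null space property. Exact asymptotics are known when fresh data are used at each iteration [6]. For the $\ell_1$ penalty, a single parameter can produce exponentially many supports [7], and minimizing validation error over it is NP-hard [8], but these results use specially built dictionaries. On Gaussian dictionaries, the $\ell_1$ penalty has its support recovery threshold at $m\approx2r\ln(n-r)$ [9].

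The goal of this paper is to establish both the reach and the cost of a varying parameter. We consider $p<1$, equal initial weights, Gaussian dictionaries with $m^4\le n\le\exp(m^{1/15})$, and data without a dominant generating column. We show that the sequence $\lambda_k$ can steer the algorithm to *any* subset of fewer than $m$ columns that captures a fraction $m^3/n$ of the energy of $b$. For comparison, one column chosen at random captures about $1/m$. The sequence sought in [1] therefore exists in the strongest sense: it matches exhaustive search. A suitable sequence also selects $r$ generating columns of equal strength from only $m=r+1$ measurements.

These sequences are built from knowledge of the target subset, so they do not give a selection algorithm. Our lower bound shows that they are also necessarily extreme. Every sequence that selects a typical column, however it is chosen, needs $n^{1-\delta}/m$ iterations and a doubly exponentially small parameter.

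Several ingredients are borrowed. It is well known that zero entries of a FOCUSS iterate stay zero [2], and we exploit entries that are nearly zero. Widely separated weights appear in layered least squares [10]. Removing columns whose coefficients have the wrong sign recalls nonnegative least squares [11]. The use of random hyperplanes to cut out small cells comes from [12], [13].

Section II fixes the algorithm and the model. Section III develops deterministic rules for steering, and Section IV applies them to Gaussian dictionaries. The lower bound is proved in Section V, and Section VI concludes.

## II. Regularized FOCUSS With a Varying Parameter

### A. The Algorithm

Fix $p<1$ and put $q=2-p>1$. Let $a_1,\dots,a_n$ be the columns of $A$. For $w\ge0$ and $\lambda>0$, define
$$y(w,\lambda)=\big(A\,\mathrm{diag}(w)A^T+\lambda I\big)^{-1}b .$$
The regularized FOCUSS iteration [1, (14)] is
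$$x_{k+1}[i]=w_k[i]\;a_i^Ty(w_k,\lambda_k),\qquad w_k[i]=|x_k[i]|^q . \tag{1}$$
We start from $x_0=(1,\dots,1)^T$, so $x_1$ is a regularized minimum norm solution. The $\lambda_k$ are arbitrary positive numbers. The residual is $b-Ax_{k+1}=\lambda_ky(w_k,\lambda_k)$, and $x_{k+1}$ minimizes
$$\|Ax-b\|^2+\lambda_k\sum_i x[i]^2/w_k[i], \tag{2}$$
with entries of zero weight held at zero.

For a set $B$ of linearly independent columns, let $\hat x_B\in\mathbb R^n$ be the least squares solution supported on $B$, and let $e_B=b-A\hat x_B$. Put $c_j=a_j^Tb/\|b\|$. A sequence $\lambda_k$ *selects* $S$ if the iterates converge to a vector with support $S$.

### B. The Data Model

The probabilistic results use the following assumptions.

- **A1)** The entries of $A$ are independent $N(0,1)$, and $m^4\le n\le\exp(m^{1/15})$.
- **A2)** $b=Ax^\circ+v$, where $x^\circ$ is deterministic with at most $m$ nonzero entries, and $v\sim N(0,\sigma^2I)$ is independent of $A$, with $\sigma>0$.
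- **A3)** The vector $\xi=x^\circ/(\|x^\circ\|^2+\sigma^2)^{1/2}$ satisfies $\max_j\xi[j]^2\le(\ln n)/(16m)$.

The columns in the support of $x^\circ$ are the *generating* columns. Assumption A3 holds for pure noise. It also holds, at every noise level, for $r$ coefficients of equal magnitude when $m\le(r\ln n)/16$.

We write $\ell=\ln n$. "With high probability" (w.h.p.) means with probability tending to one as $m\to\infty$, uniformly in $n$, $x^\circ$, and $\sigma$. Estimates are for large $m$, and $C$ denotes absolute constants that may change from line to line.

## III. Steering the Algorithm

This section does not use A1–A3. We assume only $n>m\ge3$.

### A. General Position

For $1\le|B|\le m$, define the rational functions
$$\phi_i^B(\lambda)=a_i^Ty(|\hat x_B|^q,\lambda),\qquad i=1,\dots,n.$$

*Lemma 1:* For almost every $(A,b)$, the numbers $|c_j|$ are distinct, and every $B$ with $1\le|B|\le m$ has the following properties.

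1. Its columns are independent, and $\hat x_B[i]\ne0$ for $i\in B$. If $|B|<m$, then $a_j^Te_B\ne0$ for $j\notin B$.
2. No two of the functions $\phi_i^B$ have a common positive root.

*Proof:* The distinctness and property 1 require only that finitely many nonzero rational functions of $(A,b)$ do not vanish. Since $\lambda\phi_j^B(\lambda)\to a_j^Tb\ne0$ as $\lambda\to\infty$, each $\phi_j^B$ has finitely many roots.

Let $i\ne j$ and $i\notin B$. Neither $\phi_j^B$ nor the nonzero vector $y(|\hat x_B|^q,\lambda)$ depends on $a_i$. A common root therefore confines $a_i$ to finitely many hyperplanes.

Now let $i,j\in B$. Put $x=\hat x_B$, $u=Ax\neq0$, and $f=x[i]a_i+x[j]a_j$. We may assume $f^Tb\ne0$, since this is a rational function that is positive for orthonormal columns. Consider the motion
$$a_i\mapsto a_i+t\,x[j]u,\qquad a_j\mapsto a_j-t\,x[i]u,\qquad t\in\mathbb R .$$
It multiplies the submatrix $A_B$ on the right by an invertible matrix $I+tx\zeta^T$, where $\zeta^Tx=0$. Hence it preserves $x$, $u$, $f$, and
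$$M=\sum_{l\in B\setminus\{i,j\}}|x[l]|^qa_la_l^T.$$

At a common root $\lambda$, the vector $y$ is orthogonal to both moved columns. Thus $y=(M+\lambda I)^{-1}b$ and $f^Ty=0$. This leaves finitely many values of $\lambda$, which do not depend on $t$. For each of them, $a_i^Ty+t\,x[j]u^Ty=0$ determines $t$, because $u^Ty=u^T(M+\lambda I)^{-1}u>0$.

The exceptional set thus meets each orbit of a smooth nonvanishing vector field in finitely many points. It is $\sigma$-compact, and has measure zero by Fubini's theorem in flow-box coordinates. □

We assume these properties for the rest of the section.

### B. Two Elementary Moves

A *configuration* $(B;t_1,t_2,\dots)$ divides the columns into a *head* $B$, with $1\le|B|\le m$, and an ordered *queue*. It is *attainable* if there are vectors $x^{(\nu)}$ without zero entries, each produced by a finite run of (1), such that
$$x^{(\nu)}\to\hat x_B,\qquad x^{(\nu)}[t_{i+1}]/x^{(\nu)}[t_i]\to0\quad\text{for all }i .$$

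Column $j$ is *reversed by* $B$ if
$$j\in B\ \text{ and }\ c_j\hat x_B[j]<0,\qquad\text{or}\qquad j\notin B\ \text{ and }\ c_j\,a_j^Te_B<0 .$$
For $j\notin B$ and $|B|<m$, the coefficient $\hat x_{B\cup\{j\}}[j]$ has the sign of $a_j^Te_B$. Such a column is therefore reversed by $B$ exactly when it is reversed by $B\cup\{j\}$.

*Lemma 2:* Number the columns so that $|c_1|>\dots>|c_n|$. The configuration $(\{1\};2,\dots,n)$ is attainable, and the following moves preserve attainability.

- *Admission* (one iteration): if $|B|<m$, move the first column of the queue into the head.
- *Demotion* (two iterations): move a column reversed by $B$ from the head to any place in the queue, or from its place in the queue to any later one.

*Proof:* We suppress $\nu$. First note that
$$\min_{i\in B}\frac{w[i]}\lambda\to\infty\ \text{ and }\ \max_{i\notin B}\frac{w[i]}\lambda\to0
\quad\Longrightarrow\quad\text{the next iterate tends to }\hat x_B. \tag{3}$$
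Indeed, testing (2) at $\hat x_B$ bounds its minimum by $\|e_B\|^2+o(1)$. This forces the entries outside $B$ to zero, and then forces those in $B$ to their least squares values.

If also $|B|<m$, then $\lambda y\to e_B$. By Lemma 1, each new entry outside $B$ is $w[i]/\lambda$ times a factor with a nonzero limit. Such an iteration preserves the order of the queue.

*Initial configuration.* As $\lambda\to\infty$, $\lambda y(w,\lambda)\to b$. A run of $k$ sufficiently large parameters therefore brings $|x_k[j+1]/x_k[j]|$ arbitrarily close to $|c_{j+1}/c_j|^{1+q+\dots+q^{k-1}}$, for all $j$. Let $k\to\infty$, and apply (3) with $\lambda=(w[1]w[2])^{1/2}$.

*Admission.* Take $\lambda=(w[t_1]w[t_2])^{1/2}$ and apply (3) to $B\cup\{t_1\}$. Only the order of the queue when $|B|=m-1$ remains to be checked. In that case $a_i^Ty$, which is the new entry divided by $w[i]$, stays bounded for $i\in B$ and diverges for $i=t_1$. Every limit point of $y/\|y\|$ is thus $\pm e_B/\|e_B\|$, and Lemma 1 again shows that the order is preserved.

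*Demotion.* Let $j$ be reversed by $B$. For large $\lambda$, $\phi_j^B(\lambda)$ has the sign of $c_j$. By (3), it has the opposite sign for small $\lambda$. It therefore changes sign at an isolated root $\lambda^*>0$, where no other $\phi_i^B$ vanishes.

Since $w\to|\hat x_B|^q$, the functions $a_i^Ty(w,\cdot)$ converge to $\phi_i^B$ uniformly near $\lambda^*$. For any prescribed positive numbers $\epsilon_\nu\to0$, the intermediate value theorem gives $\lambda_\nu\to\lambda^*$ with $a_j^Ty(w,\lambda_\nu)=\epsilon_\nu$. The new entries are
$$w[j]\epsilon_\nu\quad\text{for }j,\qquad w[i]\big(\phi_i^B(\lambda^*)+o(1)\big)\quad\text{for }i\ne j .$$
Choose $\epsilon_\nu$ so that $w[j]\epsilon_\nu$ is of smaller order than the weight of the intended predecessor of $j$, and of larger order than that of its intended successor, whenever these exist. This is compatible with $\epsilon_\nu\to0$ because $j$ moves backward.

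The set $B'=B\setminus\{j\}$ has fewer than $m$ elements. It is nonempty, since $j$ is not reversed by $\{j\}$. Its entries have nonzero limits, and all other entries tend to zero. One more iteration, using (3) for $B'$, completes the move. □

### C. Exchanging Subsets

Call a set $B$ with $1\le|B|<m$ *free* if it is the head of an attainable configuration for every ordering of the other columns.

*Lemma 3:* Let $R$ be free and $1\le|T|<m$. If every column of $R\setminus T$ is reversed by $T$, then $T$ is free.

*Proof:* Fix a target order for the columns outside $T$. Start from the head $R$, with a queue consisting of $T\setminus R$ followed by the remaining columns in the target order.

Let $B\ne T$ be the current head. If $|B|<m$ and $T\not\subseteq B$, admit the next column of $T$. Otherwise $|B|=m$ or $B\supsetneq T$. In both cases $e_T^Te_B=\|e_B\|^2<\|e_T\|^2$, so
$$\sum_{h\in B\setminus T}\hat x_B[h]\,a_h^Te_T=e_T^T(b-e_B)=\|e_T\|^2-\|e_B\|^2>0 .$$
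Some $h\in B\setminus T\subseteq R\setminus T$ contributes a positive term. Since $c_ha_h^Te_T<0$, we have $c_h\hat x_B[h]<0$. Demote $h$ to its place in the target order.

Each move shrinks the symmetric difference of $B$ and $T$, so the process ends with head $T$ and the target queue. □

*Lemma 4:* Let $S$ be free and $\epsilon>0$. For some eventually constant sequence $\lambda_k$, the iterates converge to a stable fixed point that has support $S$ and lies within $\epsilon$ of $\hat x_S$.

*Proof:* For fixed $\lambda$, the map $F_\lambda:x_k\mapsto x_{k+1}$ is continuously differentiable because $q>1$. It preserves the vectors supported on $S$, and near $\hat x_S$ it acts on them by
$$x\mapsto\big(A_S^TA_S+\lambda\,\mathrm{diag}(|x[i]|^{-q})\big)^{-1}A_S^Tb .$$
On a small closed ball about $\hat x_S$, this map tends to the constant $\hat x_S$, and its derivative to zero, as $\lambda\to0$. For small $\lambda$ it is a contraction of the ball, with a fixed point $x^\lambda$.

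The partial derivatives of $F_\lambda$ with respect to entries outside $S$ vanish at $x^\lambda$. Hence $x^\lambda$ is attracting in $\mathbb R^n$. Its basin is open and contains $\hat x_S$. By attainability, some finite run enters this basin, and we then hold the parameter at $\lambda$. □

## IV. Selection Results

We now assume A1–A3. The pair $(A,b)$ has a density, so Lemma 1 applies almost surely. We first find one free set, and then connect it to the target by two exchanges.

### A. Coordinates

Rotate $\mathbb R^m$ so that $b$ points along the first axis, and write $a_j=(c_j,g_j)$ with $g_j\in\mathbb R^{m-1}$. By Gaussian conditioning, the matrix $G$ with rows $g_j^T$ is independent of $(b,c)$, and its columns are independent $N(0,I-\xi\xi^T)$. Moreover,
$$c_j=\chi\,\xi[j]+N(0,1-\xi[j]^2),\qquad \chi^2=\frac{\|b\|^2}{\|x^\circ\|^2+\sigma^2}\sim\chi^2_m .$$
The nongenerating columns are independent standard Gaussian vectors, independent of $b$ and of the generating columns.

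Changing the sign of a column does not affect the weights in (1). We change signs and renumber so that $c_1>\dots>c_n>0$. Given $(b,c)$, the law of $G$ keeps the form above. W.h.p.,
$$c_1\le2\sqrt\ell,\qquad \#\{j:c_j>\sqrt\ell\}\ge m^{3/2},\qquad c_j\le\sqrt\ell\ \text{ for generating }j. \tag{4}$$
These follow from Gaussian tail bounds. The expected count in the second is $n^{1/2-o(1)}$. For the third, A3 gives $\chi|\xi[j]|\le0.26\sqrt\ell$ w.h.p., while $m\Pr(|N(0,1)|>0.74\sqrt\ell)\to0$. Also, $\max_j\|a_j\|\le2\sqrt m$ w.h.p.

For $|B|<m$, let $\beta_B$ be the minimum norm solution of $g_i^T\beta=c_i$, $i\in B$. The residual $e_B$ is a positive multiple of $(1,-\beta_B)$. Consequently,
$$j\notin B\text{ is reversed by }B\iff g_j^T\beta_B>c_j,\qquad\quad
\frac{\|A\hat x_B\|^2}{\|b\|^2}=\frac{\|\beta_B\|^2}{1+\|\beta_B\|^2}. \tag{5}$$

Write $[l]=\{1,\dots,l\}$ and $P=[m-2]$. Under (4), $P$ contains no generating column. The inverse Wishart identity [14, Th. 3.2.12] then gives, conditionally on $(b,c)$,
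$$(c_1^2+\dots+c_l^2)/\|\beta_{[l]}\|^2\sim\chi^2_{m-l},\qquad l\le m-2. \tag{6}$$
Put $\Lambda=\|\beta_P\|$, and let $u$ be a unit vector orthogonal to all $g_i$, $i\in P$. It is orthogonal to every $\beta_{[l]}$, $l\le m-2$.

### B. A First Free Set

*Lemma 5:* W.h.p., $P$ is free.

*Proof:* Call a column $t\notin P$ a *helper* if it is reversed by $P$. Call $j\notin P$ *stuck* if it is reversed by none of the sets $[l]$, $l\le m-2$, and by none of the sets $P\cup\{t\}$ with $t<j$ a helper.

*Step 1: If no column is stuck, then $P$ is free.* Fix a target order for the columns outside $P$. The queue will consist of the untreated columns in increasing order, followed by the treated columns in the target order. To *treat* a column is to demote it to its place in the second part.

Starting from $(\{1\};2,\dots,n)$, admit $2,\dots,m-2$ in turn. At each head $[l]$, treat the untreated columns outside $P$ that are reversed by $[l]$ and are not helpers.

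Then repeat the following while the first untreated column $t$ is a helper. Admit $t$, treat all untreated nonhelpers reversed by $P\cup\{t\}$, and treat $t$ itself. The last move is allowed because $t$ is reversed by $P\cup\{t\}$, and it restores the head $P$.

If the first untreated column were ever a nonhelper, all earlier helpers would already have been used, so it would be stuck. Hence all columns outside $P$ are treated.

*Step 2: Most columns are reversed by some $[l]$.* Condition on $(b,c)$ satisfying (4). Let $l^*=m-\lceil\sqrt m\rceil$ and $V=\|\beta_{[l^*]}\|$. By (6), w.h.p.
$$\Lambda\ge V\ge\tfrac12\sqrt\ell\,m^{1/4}. \tag{7}$$
With $\beta_{[0]}=0$, the increments $\beta_{[l]}-\beta_{[l-1]}$ are mutually orthogonal. Their norms are $|c_l-g_l^T\beta_{[l-1]}|/\|\bar g_l\|$, where $\bar g_l$ is the part of $g_l$ orthogonal to its predecessors.

W.h.p., $\|\bar g_l\|^2\ge\sqrt m/2$ and $|g_l^T\beta_{[l-1]}|\le2\sqrt\ell\,\|\beta_{[l-1]}\|$ for all $l\le l^*$. Each of these increments then has norm at most $6\sqrt\ell\,m^{-1/4}V$. Condition further on vectors $g_i$, $i\in P$, having these properties.

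Fix $j\notin P$. Then $g_j\sim N(0,s_j^2I)$ with $1/2\le s_j\le1$. The walk $U_l=g_j^T\beta_{[l]}/(s_jV)$, $l\le l^*$, has independent centered Gaussian increments, and $U_{l^*}\sim N(0,1)$. If no $[l]$ reverses $j$, the event
$$E_j=\{\max_lU_l\le h\},\qquad h=8m^{-1/4},$$
occurs. Put $\Delta=6\ell m^{-1/4}$. Some increment exceeds $\Delta$ with probability at most $me^{-\ell/2}\le1/m$.

If no increment exceeds $\Delta$ and $U_{l^*}>h+\Delta$, the walk ends above its value at its first passage over $h$. Symmetry gives $\Pr(U_{l^*}>h+\Delta)\le1/m+\frac12(1-\Pr(E_j))$. Therefore
$$\Pr(E_j)\le\Pr(|U_{l^*}|\le h+\Delta)+2/m\le C\ell m^{-1/4}. \tag{8}$$

*Step 3: The helpers reverse the rest.* For $j\notin P$, put $\rho_j=(c_j-g_j^T\beta_P)/\Lambda$ and $\tau_j=g_j^Tu$. A column $t$ is a helper when $\rho_t<0$, and
$$\beta_{P\cup\{t\}}=\beta_P+\Lambda(\rho_t/\tau_t)u .$$
By (5), $P\cup\{t\}$ reverses $j$ when $\tau_j\rho_t/\tau_t>\rho_j$.

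A stuck column has $\rho_j>0$. Given such a column, $t$ is a helper that reverses it whenever
$$\rho_t<-1,\qquad \tau_t\tau_j<0,\qquad |\tau_t|<|\tau_j|/\rho_j .$$
For nongenerating $t$, the variables $\rho_t$ and $\tau_t$ are independent Gaussians of unit variance, with means in $[0,1]$ and $0$, respectively. The displayed event thus has probability at least $C^{-1}\min(1,|\tau_j|/\rho_j)$, independently over these $t$.

Let $N_j$ count the nongenerating $t$ with $m-2<t<j$. Given $g_j$, they all fail with probability at most
$$e^{-N_j/C}+e^{-N_j|\tau_j|/(C\rho_j)}.$$
The variable $\tau_j$ has density at most one and is independent of $\rho_j$ and the walk. Averaging over it gives the bound $C(1+|\rho_j|)/(N_j+1)$. By the Cauchy–Schwarz inequality and (8),
$$\Pr(j\text{ is stuck})\le\frac{C\sqrt\ell\,m^{-1/8}}{N_j+1}.$$

The $N_j$ are distinct for nongenerating $j$. By (4), they are at least $m^{3/2}-m$ for the at most $m$ generating columns. The expected number of stuck columns is therefore at most $C\ell^{3/2}m^{-1/8}$, which tends to zero by A1. □

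### C. Reaching the Target

*Lemma 6:* Let $\eta=(m^3/n)^{1/2}$. W.h.p., for every $S$ with $|S|<m$ and $\|\beta_S\|\ge\eta$, there is a set $T$ of $m-1$ columns such that $T$ reverses every column of $P$ and $S$ reverses every column of $T$.

*Proof:* Put $f=\beta_S/\|\beta_S\|$. The two vectors $2\beta_P\pm2\Lambda u$ are orthogonal and have the same norm $L=\sqrt8\Lambda$. Choose one of them, $\beta^*$, with $|f^T\beta^*|\le L/\sqrt2$. By (4), (6), and (7), w.h.p. $m^{1/4}\le L$ and $L^2\le32m\ell^2$.

Let $\theta=m^{-1/2}$. For $h\in P$ and $\|\beta-\beta^*\|\le\theta$,
$$g_h^T\beta\ge2c_h-2>c_h .$$
It therefore suffices to find $m-1$ columns reversed by $S$ whose hyperplanes $g_t^T\beta=c_t$ meet in a single point of this ball.

For a unit vector $z$, let $\Omega_z$ be the set of $(c,g)\in\mathbb R^m$ with
$$0<c<\eta\,g^Tf,\qquad (c-g^T\beta^*)\big(c-g^T(\beta^*+\theta z)\big)<0 . \tag{9}$$
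We claim that its standard Gaussian measure is at least $\theta\eta^2/(CL^2)$.

Split $g$, $f$, and $z$ into scalar components $g_\parallel,f_\parallel,z_\parallel$ along $\beta^*$ and orthogonal parts $g',f',z'$. Put $\zeta=g'^Tz'$. Since $\|f'\|\ge1/\sqrt2$, the event $\{g'^Tf'\ge2,\ |\zeta|\le4\}$ has probability at least $0.002$. If $|z_\parallel|<1/2$, we also require $|\zeta|\ge0.001$, which removes probability at most $0.001$.

Fix such a $g'$ and any $c\in(0,\eta)$. The second condition in (9) says that $g_\parallel$ lies between $c/L$ and $(c-\theta\zeta)/(L+\theta z_\parallel)$. This interval lies in $[-1,1]$, so on it $g^Tf\ge1$ and the first condition holds. Its length is at least $\theta|z_\parallel c/L+\zeta|/(2L)$. Furthermore,
$$\int_0^\eta|z_\parallel c/L+\zeta|\,dc\ge\frac{\eta^2}{8L}.$$
For $|z_\parallel|\ge1/2$ this holds for every $\zeta$. For $|z_\parallel|<1/2$ it holds because the integrand exceeds $1/L$. The Gaussian density of $(c,g_\parallel)$ is bounded below on $[0,1]\times[-1,1]$, which proves the claim.

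We now use the $\epsilon$-net theorem [12], [15]. Among $N$ independent samples, with probability tending to one as $N\to\infty$, there is a point in every set of measure at least $CD(\ln N)/N$ from a given class of Vapnik–Chervonenkis dimension $D$. Boolean combinations of six half-spaces in $\mathbb R^m$ have $D\le Cm$, and include all sets of the form (9). Our lower bound on their measure is at least $m^{3/2}/(C\ell^2n)$, which is of larger order than $m\ell/n$.

Apply the theorem to the nongenerating columns, before sorting and sign changes. W.h.p., every $\Omega_z$ contains a column, simultaneously for all $S$ and $z$. Such a column has $c>0$, so its sign was not changed, and it is reversed by $S$ because $\|\beta_S\|\ge\eta$.

For each column reversed by $S$ and outside $S$, take a closed half-space that is bounded by its hyperplane and contains $\beta^*$. The intersection is a convex polyhedron containing $\beta^*$. By (9), it misses the sphere $\|\beta-\beta^*\|=\theta$, so it is a polytope inside the ball. Any vertex is the unique common point of $m-1$ of the hyperplanes. Let $T$ be the corresponding columns. □

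We can now prove the main result.

*Theorem 1:* Let $p<1$ and assume A1–A3. W.h.p., the following holds simultaneously for all sets $S$ with
$$1\le|S|<m,\qquad \|A\hat x_S\|^2\ge\frac{m^3}{n}\|b\|^2 . \tag{10}$$
For every $\epsilon>0$, some positive sequence $\lambda_k$ makes iteration (1), started from equal weights, converge to a stable fixed point with support $S$ within $\epsilon$ of $\hat x_S$. The sequence consists of a finite initial run, then at most $4n$ steering values, and then a constant.

*Proof:* By (5) and (10), $\|\beta_S\|\ge\eta$, so Lemma 6 supplies a set $T$. The set $P$ is free by Lemma 5. Lemma 3 shows first that $T$ is free and then that $S$ is free. Lemma 4 gives the sequence.

After the initial run of Lemma 2, one iteration forms the first head. Lemma 5 uses at most $n$ admissions and $n$ demotions, and each exchange uses at most $m$ of each. The total is at most $1+3n+6m\le4n$ iterations. □

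No iterate in the steering phase has a zero entry. Since the final basin is open, sufficiently small changes to the finitely many preceding parameters leave the limit unchanged.

*Corollary 1:* Under the same assumptions, w.h.p., for every $1\le r<m$ some sequence selects a subset of size $r$ with the smallest least squares residual. If there are fewer than $m$ generating columns and $\|x^\circ\|\ge\sigma$, then w.h.p. some sequence selects exactly those columns.

*Proof:* A best subset captures at least the energy fraction of column 1, which is $c_1^2/\|a_1\|^2\ge\ell/(4m)\ge m^3/n$. The generating subset captures at least $1-\|v\|^2/\|b\|^2$, which exceeds $1/3$ w.h.p. □

## V. A Lower Bound for All Parameter Sequences

The next result applies to every rule for choosing positive parameters. This includes the discrepancy, sparsity, and L-curve rules of [1], as well as rules that know $x^\circ$.

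*Theorem 2:* Let $p<1$ and $0<\delta<1/2$, assume A1–A3, and put $K=\lfloor n^{1-\delta}/m\rfloor$. There is $\varepsilon=\varepsilon(p,\delta)>0$ such that, w.h.p., the following statements hold for iteration (1), started from equal weights, for every positive sequence $\lambda_k$ and every column with $|c_j|\le\varepsilon\sqrt{\ln n}$.

1. $|x_{k+1}[j]|\le n^5\|b\|\exp(-q^k)$ for $1\le k\le K$.
2. Unless $x_k[j]\to0$, some parameter satisfies $\lambda_k<\|b\|^q\exp(-q^{K/2})$.

W.h.p., all but a vanishing fraction of the columns satisfy the condition on $c_j$.

*Proof:* Decreasing $\delta$ strengthens the statement, so let $\delta\le0.01$. The vector $y_k=y(w_k,\lambda_k)$ satisfies $b^Ty_k>0$, so it is a positive multiple of some $(1,-\beta_k)$. By (1), $w_k$ is proportional to
$$\omega_k[i]=\prod_{l<k}|c_i-g_i^T\beta_l|^{q^{k-l}} .$$
The last $m-1$ equations defining $y_k$ are $(\sum_iw_k[i]g_ig_i^T+\lambda_kI)\beta_k=\sum_iw_k[i]c_ig_i$. Hence, whatever $\lambda_k$ is,
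$$\|\beta_k\|\le\frac{\|\sum_i\omega_k[i]c_ig_i\|}{\sigma_{\min}(\sum_i\omega_k[i]g_ig_i^T)} . \tag{11}$$
Put $Q_0=0$ and $Q_k=q+\dots+q^k$. Let $k_0$ be the largest $k$ with $Q_k\le\delta\ell$, so that $k_0=O(\ln\ell)$ for fixed $p$.

*Step 1: W.h.p., $\|\beta_k\|\le n^{-1/4}$ for all $k\le k_0$ and all sequences.* Let $H$ be the set of nongenerating columns with $c_i\ge\sqrt{\delta\ell}$. W.h.p., $|H|\ge10n^{1-\delta}$, and at least $n/4$ columns have $c_i\ge1$. Condition on $(b,c)$ with these properties and (4).

Fix $k\le k_0$. Write $Q=Q_k$, $\bar c_i=\max(c_i,1)$, and $Z=\sum_i\bar c_i^{\,Q}$. The columns with $c_i\ge1$ contribute at least $Z/4$, and
$$\max_i\bar c_i^{\,Q}/Z\le(2/\sqrt\delta)^{\delta\ell}/|H|\le n^{-0.9}.$$
It follows that, w.h.p., for all $k\le k_0$,
$$\sum_i\bar c_i^{\,Q}g_ig_i^T\preceq2ZI,\qquad
\sum_{c_i\ge1}c_i^Qg_ig_i^T\succeq\frac Z8I,\qquad
\Big\|\sum_ic_i^{Q+1}g_i\Big\|\le n^{-0.3}Z. \tag{12}$$

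To verify the first two bounds, fix a unit vector $z$ and use $Gz\sim N(0,I-\xi\xi^T)$. Each quadratic form has mean $1-o(1)$ times the sum of its weights. Its square root is a function of a standard Gaussian vector with Lipschitz constant at most $(n^{-0.9}Z)^{1/2}$. Gaussian concentration and a union bound over a $1/4$-net of size $9^m$ give the bounds [16].

The vector in the third bound is centered Gaussian with covariance at most $4\ell n^{-0.9}Z^2I$. Its norm is at most $4\sqrt{m\ell}\,n^{-0.45}Z\le n^{-0.3}Z$, except with probability $e^{-m/C}$. None of the events in (12) involves the parameters.

Now suppose that $\|\beta_l\|\le\mu\le n^{-1/4}$ for $l<k$. Then $|g_i^T\beta_l|\le2n^{-1/8}$. All exponents in $\omega_k[i]$ exceed one, so the mean value theorem gives
$$|\omega_k[i]-c_i^Q|\le2\bar c_i^{\,Q}\sum_{l<k}q^{k-l}|g_i^T\beta_l| . \tag{13}$$
In particular, $\omega_k[i]\ge c_i^Q/2$ when $c_i\ge1$, so the denominator of (11) is at least $Z/16$. For a unit vector $z$, (12), (13), and the Cauchy–Schwarz inequality give
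$$\Big|\sum_i(\omega_k[i]-c_i^Q)\,c_i\,g_i^Tz\Big|\le4\sqrt\ell\sum_{l<k}q^{k-l}\sum_i\bar c_i^{\,Q}|g_i^T\beta_l|\,|g_i^Tz|\le8\ell^{3/2}Z\mu .$$
Thus $\|\beta_k\|\le16n^{-0.3}+128\ell^{3/2}\mu$. Starting from $\mu=0$ and iterating $O(\ln\ell)$ times gives at most $n^{-0.3+o(1)}$. This is below $n^{-1/4}$, which closes the induction.

*Step 2: One iteration can suppress only a few columns.* W.h.p.,
$$\text{for every unit }y,\text{ fewer than }3m\text{ nongenerating columns have }|a_i^Ty|\le n^{-2}. \tag{14}$$
To see this, take a net of the unit sphere with radius $n^{-2}/(2\sqrt m)$ and size at most $(6\sqrt m\,n^2)^m$. When all column norms are at most $2\sqrt m$, a violation gives a net point at which $3m$ inner products have magnitude at most $2n^{-2}$. This has probability at most
$$(6\sqrt m\,n^2)^m\,n^{3m}(2n^{-2})^{3m}=(48\sqrt m/n)^m\to0 .$$

*Step 3: Many columns stay ahead of $j$.* Fix any sequence. Remove from $H$ each column with $|a_i^Ty_l|\le n^{-2}\|y_l\|$ for some $l<K$. By (14), the remaining set $H'$ has at least $10n^{1-\delta}-3mK\ge3m$ elements.

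For $i\in H'$, the ratio $|a_j^Ty_l|/|a_i^Ty_l|$ is at most $n^3$ for all $l<K$. By Step 1, it is at most $2\varepsilon/\sqrt\delta$ for $l\le k_0$. Take $\varepsilon<\sqrt\delta/2$. For $1\le k\le K$,
$$q^{-k}\ln\frac{w_k[j]}{w_k[i]}=\sum_{l<k}q^{-l}\ln\frac{|a_j^Ty_l|}{|a_i^Ty_l|}
\le\ln\frac{2\varepsilon}{\sqrt\delta}+\frac{3\ell\,q^{-k_0}}{q-1}
\le\ln\frac{2\varepsilon}{\sqrt\delta}+\frac{3q^2}{(q-1)^2\delta}.$$
The last inequality uses $\delta\ell<Q_{k_0+1}\le q^{k_0+2}/(q-1)$. Choose $\varepsilon$ so that the right side is at most $-1$. Then $w_k[j]\le e^{-q^k}\min_{i\in H'}w_k[i]$.

By (14), $\sum_{i\in H'}a_ia_i^T\succeq n^{-4}I$. Hence $\|y_k\|\le n^4\|b\|/\min_{i\in H'}w_k[i]$, and
$$|x_{k+1}[j]|\le w_k[j]\,\|a_j\|\,\|y_k\|\le n^5\|b\|e^{-q^k}.$$
This is statement 1.

Finally, suppose that every $\lambda_k\ge\|b\|^q\exp(-q^{K/2})$, and put $t_k=|x_k[j]|/\|b\|$. Since $\|y_k\|\le\|b\|/\lambda_k$, iteration (1) gives
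$$t_{k+1}\le n\exp(q^{K/2})\,t_k^{\,q}.$$
We have $t_{K+1}\le n^5\exp(-q^K)$ and $K\ge n^{1/4}-1$. Induction therefore gives $t_{k+1}\le t_k/2$ for all $k>K$, which proves statement 2. □

The two theorems apply to the same instances of the sparsity criterion.

*Corollary 2:* Let $p$, $\delta$, $\varepsilon$, and $K$ be as in Theorem 2, and assume A1 and A2. Let $x^\circ$ have $r$ nonzero entries of equal magnitude, with $\|x^\circ\|\ge\sigma$ and
$$\max(16,4/\varepsilon^2)\,\frac m{\ln n}\le r\le m-1 .$$
W.h.p., sequences selecting the generating subset exist, and every such sequence contains a parameter below $\|b\|^q\exp(-q^{K/2})$. If $\sigma$ is sufficiently small, depending on $m$, $n$, and $x^\circ$, this subset is w.h.p. also the unique best subset of size $r$.

*Proof:* Assumption A3 holds, so existence follows from Corollary 1. A fixed generating column has $|c_j|\le1.1\sqrt{m/r}+o(\sqrt\ell)\le\varepsilon\sqrt\ell$ w.h.p., so Theorem 2 applies to it. Since $r<m$, almost surely no other set of $r$ columns has $Ax^\circ$ in its span. The last claim follows by letting $\sigma\to0$. □

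## VI. Conclusion

For $p<1$, equal initial weights, and the model A1–A3, the regularization sequence can make FOCUSS select any subset satisfying (10). The sequence sought by the sparsity criterion of [1] thus exists and matches exhaustive search. It follows that tuning every $\lambda_k$ against a known answer, without restriction, gives no evidence about the quality of the algorithm in this model. On the other hand, every sequence that avoids doubly exponentially small values is confined to the few columns most strongly correlated with the data.

The results are asymptotic and make no claim about the $20\times30$ dictionaries simulated in [1]. They do not cover $n$ proportional to $m$, normalized columns, or other starting points. We have also not bounded the length of the initial run in Theorem 1, so its $4n$ steering iterations and the lower bound of $n^{1-\delta}/m$ do not yet determine the optimal total number of iterations.
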